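# Timer Failure Sets of Hybrid Feedback Optimization for Linear Systems: Structure and Realization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hybrid model of feedback optimization, one timer triggers projected gradient steps and another triggers steady-state output samples. Existing results give convergence to a ball and robustness to timer errors over bounded horizons. We determine how the long-run behavior can depend on the timers. Call the range of the sampling interval, measured in gradient steps, the *window*. First, we show that the input can stay a given distance from the optimum forever exactly when the window meets a closed set or contains one of a family of rational intervals, whose endpoints accumulate only on that set. Then we show that, for windows above a fixed threshold, every such pattern occurs, with exponential convergence in all other windows. Only the convex input constraint has to be chosen. The plant, objective and admissible stepsize are arbitrary, provided that the input weight is isotropic, the loop gain exceeds one, and two input directions do not affect the steady-state output. In particular, above the threshold, a loop with an exact model can converge at every rational clock ratio and fail at all ratios outside a set of arbitrarily small measure.

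## I. Introduction

Feedback optimization steers a plant to an optimal steady state by running an optimization algorithm on measured outputs [2]. A digital implementation has one clock for computing and another for sampling, and the two need not be synchronized. A designer therefore wants to know which timer settings are safe.

Chuy, Hale and Sanfelice [1] modeled this loop as a hybrid system with two timers. Their results place the state asymptotically in a ball whose radius scales with the diameter of the input set, and they bound the effect of timer errors over bounded horizons. One might hope for more. Exact convergence at a dense set of clock ratios might extend to the other ratios, faster computation might preserve convergence, or convergence under all periodic sampling might guarantee a known tolerance to jitter. We show that each of these fails, and we identify what does hold.

This paper makes the following contributions:

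- For every instance of the model, we show that the failing timer settings are described by a closed set of clock ratios and a family of intervals with rational endpoints (Theorem 1).
- We prove the converse for all sufficiently large clock ratios: each such description is realized by a convex input constraint (Theorem 2). This holds at every admissible stepsize, for every plant and objective with an isotropic input weight, loop gain above one, and two redundant input directions.
- Under the same assumptions, we realize finite rational patterns on bounded ranges with polytopes (Corollary 1).

Prior work on feedback optimization gives sufficient conditions for stability, based on long sampling periods [4], strong regularization [5], or slow updates [6]. The guarantees of [1] were extended to satellite rendezvous in [3]. The closest work on unsynchronized clocks concerns linear systems [7]–[9]. For switched linear systems, it is known that periodic switching need not reveal the worst behavior [10], [11]. To our knowledge, none of these works characterizes the possible sets of failing timer settings.

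Our construction is in the spirit of designed counterexamples in convex optimization [12], [13] and of embeddings of complex dynamics in predictive control [14]. It also uses the standard device of storing a symbol sequence in one real number through contractions with disjoint images, as in [15].

Section II recalls the model, and Section III states the problems. Section IV proves the structure theorem. Section V builds the constraint set, Section VI analyzes it, and Section VII gives examples.

## II. Preliminaries

### A. Notation

We write $\Pi_{\mathcal U}$ for the Euclidean projection onto $\mathcal U$, $d_{\mathcal U}$ for the diameter of $\mathcal U$, and $\partial h$ for the subdifferential of $h$. A *word* is a nonempty finite sequence of integers. It *occurs* in a sequence if it appears there as consecutive entries. The *shift* deletes the first entry of a sequence, and sequences converge entrywise.

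### B. The Hybrid Feedback Optimization Model

The plant is $\dot x=Ax+Bu$ with output $\Psi x+d$, where $d$ is constant. Its steady-state gain is $H=-\Psi A^{-1}B$. The optimal input $\tilde u$ minimizes
$$
\tfrac12u^\top Q_uu+\tfrac12(Hu+d-\hat y)^\top Q_y(Hu+d-\hat y) \tag{1}
$$
over a nonempty compact convex set $\mathcal U$, and $\tilde x=-A^{-1}B\tilde u$. We adopt the hypotheses of [1] throughout.

**Assumption 1.** The matrix $A$ is Hurwitz, $Q_u,Q_y\succ0$, and
$$0<\gamma<\frac{2}{\lambda_{\min}(Q_u)+\lambda_{\max}(Q_u+H^\top Q_yH)}.$$

The system $\mathcal H_{FO}$ of [1] stores an iterate $z$ and a sample $y_s$. Two timers count down at unit rate.

- When the first expires, it is reset to $\tau_{g,comp}$, and $z^+=\Pi_{\mathcal U}[z-\gamma(Q_uz+H^\top Q_y(y_s-\hat y))]$.
- When the second expires, it is reset to any value in $[\tau_{c,\min},\tau_{c,\max}]$, and $u^+=z$, $y_s^+=Hu+d$.

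If both expire together, the two jumps occur in either order. As in [1], $\tau_{c,\min}\ge\tau_{g,comp}$.

We take solutions to start just after a sample, with $z=u=u_0$ and $y_s=Hu_{-1}+d$ for some $u_{-1},u_0\in\mathcal U$. Every maximal solution reaches such a state after finitely many jumps. Let $u_p$ be the input after $p$ further samples, and let $\alpha_p$ be the number of gradient steps taken while $u_p$ is applied. Then
$$
u_{p+1}\text{ results from }\alpha_p\text{ gradient steps that start at }u_p\text{ and use the sample }Hu_{p-1}+d. \tag{2}
$$
We call $\alpha=(\alpha_p)_{p\ge0}$ the *schedule* and set $\bar\alpha_p=\sum_{i<p}\alpha_i$.

## III. Timer Windows and Problem Statements

A *window* is a compact interval in $[1,\infty)$, possibly a single point. The window of $\mathcal H_{FO}$ is
$$\Omega=[\tau_{c,\min}/\tau_{g,comp},\ \tau_{c,\max}/\tau_{g,comp}].$$
The window $\{\omega\}$ means periodic sampling at *clock ratio* $\omega$. The constant errors in timer rates and resets considered in [1] affect the inputs $u_p$ only by changing the window.

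Rescale time so that the $i$th gradient step ends at time $i$. The possible schedules are then exactly those for which there are sampling times $t_p$ with
$$
\bar\alpha_p\le t_p\le\bar\alpha_p+1,\qquad t_{p+1}-t_p\in\Omega\qquad(p\ge0). \tag{3}
$$
They form a compact, shift-invariant set $\Sigma(\Omega)$.

**Definition 1.** For $r>0$, a window is *$r$-failing* if some solution has $\|u_p-\tilde u\|\ge r$ for all $p\ge0$. It is *convergent* if there are $C>0$ and $c\in(0,1)$ such that all solutions satisfy
$$
\|u_p-\tilde u\|\le Cc^p\max\{\|u_{-1}-\tilde u\|,\|u_0-\tilde u\|\}. \tag{4}
$$

Since $A$ is Hurwitz, (4) implies that $x\to\tilde x$ exponentially.

**Problem 1.** Find the restrictions that the family of $r$-failing windows obeys in every instance.

**Problem 2.** Decide whether every family that obeys them occurs.

Both answers use the following notion.

**Definition 2.** A *pattern* is a pair $(E,\mathcal R)$, where $E\subset[1,\infty)$ is closed and $\mathcal R$ is a family of windows with rational endpoints. We require that each point outside $E$ have a neighborhood containing endpoints of only finitely many members of $\mathcal R$. A window *hits* the pattern if it meets $E$ or contains a member of $\mathcal R$.

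## IV. Properties of Failing Windows

This section solves Problem 1. For a schedule $\alpha$, let
$$
\omega^-(\alpha)=\inf_{p\ge0,\,l\ge1}\frac{\bar\alpha_{p+l}-\bar\alpha_p+1}{l},\qquad
\omega^+(\alpha)=\sup_{p\ge0,\,l\ge1}\frac{\bar\alpha_{p+l}-\bar\alpha_p-1}{l}.
$$
The next lemma is the usual solvability test for difference constraints.

**Lemma 1.** For a window $[\omega_1,\omega_2]$, we have $\alpha\in\Sigma([\omega_1,\omega_2])$ if and only if $\omega_1\le\omega^-(\alpha)$ and $\omega^+(\alpha)\le\omega_2$.

*Proof.* Necessity follows by summing the gaps in (3). For sufficiency, put
$$t_p=\sup_{i\ge0}\big(\bar\alpha_i+\min\{(p-i)\omega_1,(p-i)\omega_2\}\big).$$
The term $i=p$ gives $t_p\ge\bar\alpha_p$, and the two hypotheses give $t_p\le\bar\alpha_p+1$. Each term has increments in $[\omega_1,\omega_2]$ as a function of $p$, so the supremum does too. ∎

**Theorem 1 (Structure).** Let $\mathcal H_{FO}$ satisfy Assumption 1, and let $r>0$. There is a pattern such that a window is $r$-failing if and only if it hits the pattern.

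*Proof.* Let $X$ be the set of schedules for which some $u_{-1},u_0\in\mathcal U$ give $\|u_p-\tilde u\|\ge r$ for all $p\ge0$. It is shift-invariant, and it is closed because $\mathcal U$ is compact. A window $\Omega$ is $r$-failing exactly when $\Sigma(\Omega)$ meets $X$. Let $E$ be the set of $\omega$ for which $\{\omega\}$ is $r$-failing.

Passing to a diagonal subsequence in (3) gives the following fact:

$(\ast)$ If schedules $\alpha^{(i)}\in X$ have sampling times with $t^{(i)}_{p+1}-t^{(i)}_p\to\omega$ for each $p$, then $\omega\in E$.

In particular, $E$ is closed.

Let $\Omega=[\omega_1,\omega_2]$ be disjoint from $E$, and let $\alpha\in X\cap\Sigma(\Omega)$. If $\omega^+(\alpha)\le\omega^-(\alpha)$, then Lemma 1 puts $\max\{\omega_1,\omega^+(\alpha)\}$ in $E\cap\Omega$, which is impossible. Hence $\Omega_\alpha=[\omega^-(\alpha),\omega^+(\alpha)]$ is a window. By Lemma 1, it is $r$-failing and lies in $\Omega$. Let $\mathcal R'$ be the family of all windows obtained this way.

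We claim that, near each $\omega\notin E$, the endpoints of members of $\mathcal R'$ are fractions with bounded denominators. Suppose this fails for right endpoints. Then there are members $\Omega_{\alpha^{(i)}}$ whose right endpoints $\omega^{(i)}$ tend to $\omega$, where $\omega^{(i)}$ is not a fraction with denominator at most $i$.

The quotients defining $\omega^+(\alpha^{(i)})$ with $l\le i$ take finitely many values, all below $\omega^{(i)}$. So some quotient with $l>i$ exceeds $\omega^{(i)}-i^{-2}$. Choose sampling times for $\alpha^{(i)}$ with gaps in $\Omega_{\alpha^{(i)}}$. The corresponding $l$ gaps are at most $\omega^{(i)}$, and their total shortfall from $\omega^{(i)}$ is less than $l/i^2$. They contain at least $l/(2i)$ disjoint groups of $i$ consecutive gaps, so one group has total shortfall below $2/i$. Shifting to that group and applying $(\ast)$ gives $\omega\in E$, a contradiction. Left endpoints are treated symmetrically.

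Thus members of $\mathcal R'$ have rational endpoints, and a compact set disjoint from $E$ contains finitely many of these endpoints. Each member therefore contains an inclusion-minimal member. Let $\mathcal R$ consist of the minimal members. A number is an endpoint of at most two of them, so $(E,\mathcal R)$ is a pattern. We have shown that every $r$-failing window hits it. The converse holds because enlarging a window enlarges $\Sigma(\Omega)$. ∎

## V. Construction of the Constraint Set

We now turn to Problem 2.

**Assumption 2.** We have $Q_u=\mu I$ and $\dim\ker H\ge2$, and the *loop gain* $k=\lambda_{\max}(H^\top Q_yH)/\mu$ exceeds $1$.

Set $T=1-\gamma\mu$ and $K=k(1-T)$. Assumption 1 gives $0<T<1$ and $K<2$.

**Remark 1.** When $Q_u=\mu I$, nonexpansiveness of the projection gives
$$
\|u_{p+1}-\tilde u\|\le T^{\alpha_p}\|u_p-\tilde u\|+k(1-T^{\alpha_p})\|u_{p-1}-\tilde u\| \tag{5}
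$$
for every $\mathcal U$. If $k<1$, every window in $[2,\infty)$ is therefore convergent, in line with small-gain results such as [5]. So the threshold $1$ in Assumption 2 cannot be lowered.

### A. Overview and Coordinates

Let $u^\circ$ be the unconstrained minimizer of (1). Let $e_1$ be a unit eigenvector of $H^\top Q_yH$ with eigenvalue $k\mu$, and let $e_2,e_3\in\ker H$ be orthonormal. Our set lies in the affine space of points $u^\circ+ve_1+se_2+ae_3$. In the coordinates $z=(w,a)$ with $w=(v,s)$, a gradient step is
$$
z^+=\Pi_{\mathcal U}[Tz-Kye_1], \tag{6}
$$
where $y$ denotes the $v$-coordinate of the sampled input.

The coordinate $a$ presses $z$ against a nearly flat lower face, whose shape acts as a potential on $w$. The coordinate $v$ oscillates between $\pm1$ with no force to spare, so any loss of amplitude grows. The coordinate $s$ records the past schedule. The face pushes $v$ slightly inward whenever this record contains a forbidden word.

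Below, constants in $O(\cdot)$ depend only on $T$, $K$, a number $\lambda$ and three fixed cutoff functions. We first take a parameter $S>0$ small enough and then an integer $n$ large enough for all the estimates to hold. The notation $o(1)$ refers to $n\to\infty$.

### B. Reference Dynamics

Let $\nu=(K+T-1)/2\in(0,1)$ and $\theta=T/(1+\nu)$. Fix a transcendental $\lambda\in(\theta,T)$, and let $\nu'=T/\lambda-1\in(0,\nu)$. With $\operatorname{sh}_c(t)=\operatorname{sgn}(t)\max\{|t|-c,0\}$, consider
$$
v^+=\operatorname{sh}_\nu(Tv+K)/(1+\nu). \tag{7}
$$
This map is nondecreasing and $\theta$-Lipschitz. It equals $1-\theta(1-v)$ wherever it is positive, in particular for $v\ge0$. Its orbit $\bar v_j$ from $\bar v_0=-1$ therefore increases strictly, with $0<1-\bar v_j\le2\theta^j$.

Choose $v_*>0$ smaller than $\theta$, $1-\theta$ and every nonzero $|\bar v_j|$. Let $\sigma:\mathbb R\to[-1,1]$ be smooth and odd, equal to $0$ near $0$ and to $1$ on $[v_*,\infty)$. Define
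$$
h_{\rm ref}(w)=\nu|v|+\tfrac\nu2v^2+\tfrac{\nu'}2s^2-Ss\,\sigma(v),
$$
$$
\mathcal W=[-1,1]\times[-\tfrac12,\tfrac12],\qquad \mathcal W'=[-\tfrac65,\tfrac65]\times[-\tfrac12,\tfrac12].
$$
For small $S$, the function $h_{\rm ref}$ is convex on $\mathcal W'$. Hence
$$\operatorname{prox}(w')=\arg\min_{w\in\mathcal W}\{h_{\rm ref}(w)+\tfrac12\|w-w'\|^2\}$$
is nonexpansive. A *reference orbit* is an orbit of $w^+=\operatorname{prox}(Tw+Ke_1)$.

Put $s^*=S/(1+\nu'-T)$. Whenever (7) gives a point with $\sigma'(v^+)=0$, the optimality conditions show that the reference step is (7) together with $s^+=\lambda s+(1-\lambda)s^*\sigma(v^+)$. This yields three reference orbits:

- the constant orbit $w^*=(1,s^*)$;
- the orbit $\hat w_j=(1-\theta^j,(1-\lambda^j)s^*)$ from the origin;
- the orbit $\bar w_j=(\bar v_j,\bar s_j)$ from $-w^*$.

Let $i$ be the last index with $\bar v_i<0$. Then $\bar s_j=-s^*$ for $j\le i$, and $\bar s_j=(1-c_1\lambda^j)s^*$ for $j>i$. Here $c_1=(1+\lambda)\lambda^{-i-1}$ if $\bar v_{i+1}=0$, and $c_1=2\lambda^{-i}$ otherwise. Since $\lambda$ is transcendental, $c_1$ is not an integer power of $\lambda$. So there is $c_0>0$, depending on $S$ but not on $n>i$, such that
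$$
|\bar s_n-s|\ge c_0\lambda^n\quad\text{for all }s\in\{s^*\}\cup\{\hat s_j:j\ge0\}\cup\{\bar s_j:j\ne n\}. \tag{8}
$$

### C. Definition of the Set

Let
$$\epsilon=\theta^n,\qquad \kappa=n^2\epsilon,\qquad J=(s^*-n\epsilon,\ s^*+n\epsilon).$$
Let $\mathcal K$ be the closed disc of radius $n\kappa$ about $\bar w_n$. Since $\theta<\lambda$, we have $n\kappa=o(1)\lambda^n$.

Put $g(s)=h_{\rm ref}(1,s)$, which is a quadratic polynomial. For $|s|\le1$, let $m_*(s)$ be the unique solution in $[\frac12,2]$ of
$$
m=1+\epsilon\Big(g(s)-Tg\big((s+mg'(s))/T\big)\Big). \tag{9}
$$
The right side is a contraction in $m$. By the implicit function theorem, $m_*-1$ and its first two derivatives are $O(\epsilon)$.

Fix smooth cutoffs $\xi$ on $\mathbb R$ and $\chi$ on $\mathbb R^2$, with values in $[0,1]$. We require $\xi=0$ on $(-\infty,\theta]$ and $\xi=1$ on $[\lambda,\infty)$. We also require $\chi=1$ on the disc of radius $\frac12$ and $\chi=0$ outside the unit disc.

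Let $\psi\ge0$ be any $C^2$ function that vanishes outside $J$ and has $|\psi|,|\psi'|,|\psi''|\le1$. All estimates, and the choices of $S$ and $n$, are uniform in $\psi$. Define
$$
R(w)=(v-1)\left[\xi(v)\Big(\frac{2\nu}{m_*(s)}-2\nu+\epsilon\psi(s)\Big)-\kappa\,\chi\Big(\frac{w-\bar w_n}{n\kappa}\Big)\right],
$$
$$
h(w)=h_{\rm ref}(w)+R(w)+R(-w).
$$
On $\mathcal K$ we have $|v-1|=O(n\kappa)$. So the gradient of $h-h_{\rm ref}$ is $O(\kappa)$ on $\mathcal W'$ and $O(\epsilon)$ outside $\pm\mathcal K$, and its Hessian is $O(1/n)$. Hence $h-\nu|v|$ is convex on $\mathcal W'$. It is also even and vanishes at $0$, so $\nu|v|\le h<3$ there.

With $a_0=1/((1-T)\sqrt\epsilon)$, the constraint set is
$$
\mathcal U_\psi=\big\{(w,\ a_0+\sqrt\epsilon\,b):\ w\in\mathcal W',\ \ h(w)+8\max\{|v|-1,0\}\le b\le5\big\}.
$$
It is compact and convex, its diameter is at most $3$, and its optimal input is $\tilde u=(0,0,a_0)$. The dynamics (6) are symmetric under $(w,y)\mapsto(-w,-y)$. We write $\mathcal U_0$ for the set with $\psi=0$.

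Call a point *regular* if $w\in\mathcal W$ and $b=h(w)$. Regular points with $|v|=1$ do not depend on $\psi$. Call a point *neutral* if $\xi(v)\psi(s)=\xi(-v)\psi(-s)=0$.

## VI. Convergence Analysis

This section solves Problem 2. Unless stated otherwise, $\mathcal U=\mathcal U_\psi$. We write $\delta=1-v$.

### A. A Single Gradient Step

**Lemma 2.** Let $z=(w,a_0+\sqrt\epsilon\,b)$ with $w\in\mathcal W'$ and $b\in[0,5]$, and let $|y|\le\frac65$.

(a) The point $z^+$ is the unique regular point with $|s^+|<\frac12$ that satisfies
$$
Tw-Kye_1-w^+\in m\,\partial h(w^+)+\eta e_1,\qquad m=1+\epsilon\big(h(w^+)-Tb\big), \tag{10}
$$
for some $\eta$ with $\eta v^+\ge0$, where $\eta=0$ if $|v^+|<1$.

(b) If the step for either $\mathcal U_\psi$ or $\mathcal U_0$ ends at a neutral point, the two steps coincide.

(c) If $z$ is regular and $v^+\ge\lambda$, then
$$
(1+\nu+O(\epsilon))\,\delta^+=(T+O(\epsilon))\,\delta+K(1+y)+m\epsilon\psi(s^+)-m\kappa^++\eta. \tag{11}
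$$
Here $\kappa^+=O(\kappa)$. It equals $0$ if $w^+\notin\mathcal K$, and it equals $\kappa$ if $\|w^+-\bar w_n\|<n\kappa/2$.

(d) If $K|y|\le\nu$, then $\|z^+-\tilde u\|\le T\|z-\tilde u\|$. This remains true if $\mathcal U_\psi$ is replaced by any closed convex subset containing $\tilde u$.

*Proof.* (a) The point being projected has third coordinate below $a_0$, so $z^+$ lies on the lower face. The optimality condition is the inclusion (10), with $h$ replaced by $h+8\max\{|v|-1,0\}$ and $\eta e_1$ replaced by a normal vector to $\mathcal W'$.

If $v^+>1$, the first component is less than $4$ on the left and greater than $4$ on the right. If $s^+=\frac12$, the second component is negative on the left and at least $m(\nu'/2-S-O(\kappa))>0$ on the right. These cases and their mirror images are impossible. So $z^+$ is also the projection onto $\mathcal U_\psi\cap\{|v|\le1\}$. For that projection, (10) is the necessary and sufficient optimality condition.

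(b) A nonnegative smooth function has zero gradient wherever it vanishes. So at a neutral point, neither $h$ nor $\partial h$ changes when $\psi$ is replaced by $0$. Now apply (a).

(c) We have $h(w)=g(s)+O(\delta)$ and $h(w^+)=g(s^+)+O(\delta^+)$. The second component of (10) reads $Ts=s^++mg'(s^+)+O(\delta^+)$. Thus $m$ solves (9) at $s^+$ up to an error $O(\epsilon)(\delta+\delta^+)$, and therefore
$$m-m_*(s^+)=O(\epsilon)(\delta+\delta^+).$$
Let $\kappa^+$ be the $v$-derivative of $(v-1)\kappa\chi((w-\bar w_n)/(n\kappa))$ at $w^+$. Since $T+K-1=2\nu$, the first component of (10) is
$$
2\nu-T\delta-K(1+y)+\delta^+=m\Big(\frac{2\nu}{m_*(s^+)}-\nu\delta^++\epsilon\psi(s^+)-\kappa^+\Big)+\eta.
$$
Rearranging gives (11).

(d) The projection inequality $\langle Tz-Kye_1-z^+,z^+-\tilde u\rangle\ge0$ gives
$$
\|z^+-\tilde u\|^2\le T\langle z-\tilde u,z^+-\tilde u\rangle-Kyv^+-b^+.
$$
The claim follows because $b^+\ge h(w^+)\ge\nu|v^+|$. ∎

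By (10), $w^+=\operatorname{prox}(Tw-Kye_1+e)$ with an error $\|e\|=O(\kappa)$, and $\|e\|=O(\epsilon)$ if $w^+\notin\pm\mathcal K$. Let $z_0,z_1,\dots$ be iterates with a fixed $y$, and let $w^{\rm ref}_j$ be any reference orbit. Nonexpansiveness gives
$$
\|w_j-w_j^{\rm ref}\|\le T^j\|w_0-w_0^{\rm ref}\|+k|1+y|+O(\kappa). \tag{12}
$$
The last term improves to $O(\epsilon)$ if $w_1,\dots,w_j\notin\pm\mathcal K$.

### B. Decay of the Amplitude

Let $N_1$ be the least integer with $3T^{N_1}\le\epsilon$, so that $N_1>n$, and let $N=2N_1$. Put $\beta_0=K/(K-\nu)>1$ and $\beta=(1+\beta_0)/2$.

**Lemma 3.** Let $z_0\in\mathcal U_\psi$, $|y|\le1$ and $j\ge N$.

(a) $1-|v_j|\ge\min\{1,\beta(1-|y|)\}$.

(b) If $y=-1$, then $\|w_j-w^*\|\le n\epsilon/2$.

(c) If $y=-1$ and $\|w_0\|\le\epsilon$, then $|v_j|<1$.

*Proof.* (a) By symmetry, assume $y\le0$. Put $D=1+y$ and $D_0=(1-\lambda)/(2k)$. We use the identity $K-\nu=(1+\nu)(1-\theta)$.

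Suppose $D\ge D_0$. The first component of (10) gives
$$|v^+|\le\max\big\{0,\ \theta|v|+(1-\theta)\big(1-\beta_0D+O(S+\kappa)\big)\big\}.$$
Iterating gives $|v_j|\le\max\{0,1-\beta_0D+O(S+\kappa)\}$. For small $S$ and large $n$, the error term is at most $(\beta_0-\beta)D_0$, which proves the claim.

Suppose $D<D_0$. For $i\ge N_1$, (12) gives $\|w_i-w^*\|\le kD+O(\kappa)$, so $v_i\ge\lambda$. If such a $w_i$ lies in $\mathcal K$, then (8) forces $kD\ge c_0\lambda^n/2$, and so $\kappa=o(1)D$. In either case, (11) yields
$$
\delta_{i+1}\ge(\theta-o(1))\,\delta_i+\big((1-\theta)\beta_0-o(1)\big)D\qquad(i\ge N_1).
$$
After at least $N_1$ such steps, $\delta_j\ge(\beta_0-o(1))D\ge\beta D$.

(b) For $i\ge N_1$ we have $\|w_i-w^*\|=O(\kappa)$, so $w_i\notin\pm\mathcal K$ by (8). The improved form of (12), started at step $N_1$, gives $\|w_j-w^*\|=O(\epsilon)$.

(c) By (12), $\|w_i-\hat w_i\|=O(\kappa)$ for all $i$. Hence $\delta_1>0$, $v_i>0$ for $i\ge1$, and no iterate lies in $\mathcal K$, by (8). For $i\ge1$, (11) then rules out $\delta_i>0=\delta_{i+1}$. ∎

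### C. Recording the Schedule

**Lemma 4.** (a) Let $z_0\in\mathcal U_\psi$, $\|w_0+w^*\|\le2n\epsilon$ and $|1+y|\le\epsilon$. Then $w_1,\dots,w_n$ are neutral and $v_n=1$. For $j>n$, we have $v_j\ge\lambda$ and $w_j\notin\mathcal K$.

(b) Let $\psi=0$ and $y=-1$, and let $z_0$ be the regular point over $(-1,-\zeta)$, where $\zeta\in J$. Then $w_j=(1,f_j(\zeta))$ for all $j\ge n$. The functions $f_j$ are continuous and strictly increasing, and their images are pairwise disjoint. For $j\ge N$, they satisfy $|f_j-s^*|\le n\epsilon/2$.

*Proof.* (a) By (12), $\|w_j-\bar w_j\|=O(\kappa)$ for all $j$. Hence $v_j\ge1-2\theta-O(\kappa)>-\theta$ for $j\ge1$, and $v_j\ge\lambda$ for $j\ge n$. By (8), $s_j\notin J$ for $j\le n$, which proves neutrality.

Also by (8), $w_n$ is the only iterate with $j\ge1$ in $\pm\mathcal K$, and $\|w_n-\bar w_n\|<n\kappa/2$. The improved form of (12) gives $\delta_{n-1}=O(n\epsilon)=o(1)\kappa$. If $\delta_n>0$, then $\eta=0$ at that step, and the right side of (11) is negative. Hence $\delta_n=0$.

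(b) If $j\ge n$ and $\delta_j=0$, then (11) reads $(1+\nu+O(\epsilon))\delta_{j+1}=\eta$. Since $\eta\delta_{j+1}=0$, we get $\delta_{j+1}=0$. This defines the continuous functions $f_j$, and Lemma 3(b) gives the stated bound.

To prove monotonicity, let $P=h-\nu|v|-\frac\nu2v^2-\frac{\nu'}2s^2$. Its gradient and Hessian are $O(S+1/n)$. Condition (10) can be written as
$$
v^+=\Pi_{[-1,1]}\Big[\frac{\operatorname{sh}_{m\nu}(Tv-Ky+\rho_1)}{1+\nu}\Big],\qquad s^+=\lambda s+\frac{\rho_2}{1+\nu'},
$$
where $\rho=(1-m)(\nu v^+,\nu's^+)-m\nabla P(w^+)$.

Compare steps from two regular points, and let $\Delta$ denote differences. Nonexpansiveness gives $\|\Delta w^+\|\le\|\Delta z\|\le2\|\Delta w\|$. Hence $|\Delta m|+\|\Delta\rho\|=O(S+1/n)\|\Delta w\|$. For small $S$ and large $n$, it follows that
$$
|\Delta v^+|\le\theta|\Delta v|+\tfrac{\lambda-\theta}4\|\Delta w\|,\qquad
\Delta s^+\ge\lambda\Delta s-\tfrac{\lambda-\theta}4\|\Delta w\|.
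$$
If $\Delta s>0$ and $|\Delta v|\le\Delta s$, then $|\Delta v^+|\le\frac{\lambda+\theta}2\Delta s\le\Delta s^+$. So this ordering persists under iteration.

Applying it to two initial points shows that each $f_j$ is strictly increasing. By (8) and (12), $f_n(\zeta)<f_{n+1}(\zeta')$ for all $\zeta,\zeta'\in J$. Applying it to these two points gives $f_j(\zeta)<f_{j+1}(\zeta')$ for all $j\ge n$, so the images are disjoint. ∎

### D. Realization of Every Pattern

By (2), each half-cycle of the oscillation lasts two sampling intervals. We therefore work with the *pair sums* $\alpha_0+\alpha_1,\ \alpha_2+\alpha_3,\dots$ of a schedule.

**Proposition 1 (Forbidden Words).** Let $\mathcal F$ be any set of words with entries at least $N$. There are a function $\psi$ and a nonempty, relatively open set $\mathcal V\subset\mathcal U_\psi$ with the following properties for schedules whose entries are at least $N$.

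(a) If $u_{-1}=u_0\in\mathcal V$ and no word of $\mathcal F$ occurs in the pair sums, then every $u_p$ has $|v|\ge1$.

(b) Let $\Sigma$ be a compact, shift-invariant set of schedules, each of which has a word of $\mathcal F$ in its pair sums. Then (4) holds for all initial inputs, uniformly over $\Sigma$.

*Proof.* Let $Z$ be the union of the open intervals
$$f_j\circ f_{n_l}\circ\dots\circ f_{n_1}(J),\qquad (n_1,\dots,n_l)\in\mathcal F,\quad j\ge N.$$
Then $Z\subset J$. A sum of small bump functions gives an admissible $\psi$ with $\{\psi>0\}=Z$.

(a) The interval $J_0=(s^*+n\epsilon/2,\ s^*+n\epsilon)$ misses $f_j(J)$ for every $j\ge N$. Let $\mathcal V$ consist of the $z_0\in\mathcal U_\psi$ such that $\|w_0+w^*\|<2n\epsilon$, $-1-\epsilon<v_0<-1$, and the $n$th iterate with $y=v_0$ has $s_n\in f_n(J_0)$. This set is relatively open. It is nonempty because, for $\zeta\in J_0$, it contains all points of $\mathcal U_\psi$ with $v<-1$ near the regular point over $(-1,-\zeta)$.

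Start in $\mathcal V$, and first project onto $\mathcal U_0$ instead of $\mathcal U_\psi$. By Lemmas 4(a) and 2(b), $w_n=(1,f_n(\zeta_0))$ for some $\zeta_0\in J_0$. From there, lowering $y$ from $-1$ to $v_0$ only increases $\eta$ in (10). So the remaining iterates of the first two sampling intervals are $(1,f_j(\zeta_0))$.

Let $j_1,j_2,\dots$ be the pair sums, and put $\zeta_i=f_{j_i}(\zeta_{i-1})$. By symmetry and Lemma 4(b), the $j$th iterate in the $(i+1)$st pair of intervals is $(-1)^i(1,f_j(\zeta_i))$ for $j\ge n$. In particular, $u_p$ has $|v|=1$ for $p\ge1$.

Suppose $f_j(\zeta_i)\in Z$. Since the $f_j$ are injective with disjoint images, we can cancel them one at a time from the outside. This shows that either a word of $\mathcal F$ occurs in $j_1,\dots,j_i$, or $\zeta_0\in f_{j'}(J)$ for some $j'\ge N$. Both are excluded. So all iterates are neutral, and by Lemma 2(b) they are also the iterates for $\mathcal U_\psi$.

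(b) We show that the amplitude must drop, that it then vanishes, and that it does so uniformly. In this part, $(v_p,s_p)$ are the coordinates of $u_p$. For $p\ge1$, the point $u_p$ is regular, and we set $D_p=1-|v_p|\ge0$.

Suppose $D_p=0$ for all $p\ge1$. By Lemma 3(b), $v_{p+2}=-v_p$ and $v_{p+2}s_{p+2}\in J$. Choose $p\in\{3,4\}$ with $v_{p-1}=v_p$, and assume by symmetry that $v_p=-1$. The next two intervals both use $y=-1$, so Lemma 4(a) applies to them.

After the $n$th step, all terms on the right of (11) are nonnegative. The last iterate has $\delta=0$, so backward induction gives $\delta=0$ and $\psi(s)=0$ at every iterate after the $n$th. All iterates are thus neutral, and Lemmas 2(b) and 4(b) give
$$|s_{p+2}|=f_{\alpha_p+\alpha_{p+1}}(|s_p|)\notin Z.$$
The same holds at $p+2,p+4,\dots$. But the schedule shifted $p$ times lies in $\Sigma$, so its pair sums contain a word of $\mathcal F$. One pair after that word ends, $|s|$ lies in $Z$. This is a contradiction.

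Hence $D_p>0$ for some $p\ge1$. Lemma 3(a) gives $D_{i+2}\ge\min\{1,\beta D_i\}$ for all $i\ge1$, so $v_i=0$ for all large $i$ with the parity of $p$. For such $i$, Lemma 2(d) gives $\|u_{i+2}-\tilde u\|\le\epsilon$. Then either $D_{i+1}>0$, or Lemma 3(c) gives $D_{i+3}>0$. So $v_i=0$ for all large $i$ of the other parity as well.

Finally, consider the set of triples $(u_{-1},u_0,\alpha)\in\mathcal U_\psi^2\times\Sigma$ for which
$$
K\max\{|v_{p-1}|,|v_p|\}<\nu. \tag{13}
$$
These sets are open and cover a compact space. They increase with $p$, by Lemma 2(d) and $K\epsilon<\nu$. So (13) holds for all triples at a single index $p_0$. By (5), the error grows by a factor of at most $k^{p_0}$ up to that index. Afterwards it contracts by a factor of at most $T$ per sample, by Lemma 2(d). This proves (4). ∎

**Theorem 2 (Realization).** Fix a plant, disturbance, objective and stepsize satisfying Assumptions 1 and 2. There is an integer $N_0$, depending only on $\gamma\mu$ and $k$, with the following property. For every pattern $(E,\mathcal R)$, there is a compact convex set $\mathcal U$ such that each window $\Omega\subset[N_0,\infty)$ satisfies:

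1. If $\Omega$ does not hit the pattern, then it is convergent.
2. If $\Omega$ hits the pattern, then it is $(d_{\mathcal U}/3)$-failing. A failing solution, along which $x\not\to\tilde x$, starts from each $u_{-1}=u_0$ in a nonempty, relatively open subset of $\mathcal U$. If $\Omega=\{\omega\}$ with $\omega\in E$, all solutions from these inputs fail.

*Proof.* Put $N_0=N+1$, so that schedules in $\Sigma(\Omega)$ have entries at least $N$.

For each $W=[\omega_1,\omega_2]\in\mathcal R$, choose an integer $l_W\ge1$ such that $l_W\omega_1$ and $l_W\omega_2$ are integers. Starting at $t_0=1$, alternate *long runs* of $2l_W$ gaps equal to $\omega_2$ with *short runs* of $2l_W$ gaps equal to $\omega_1$. Every run begins at an integer time. Set $\bar\alpha_p=t_p-1$ at the start of each long run, and $\bar\alpha_p=\lfloor t_p\rfloor$ elsewhere. This defines a periodic schedule $\alpha^W\in\Sigma(W)$. Its long runs contain $2l_W\omega_2+1$ gradient steps, and its short runs contain $2l_W\omega_1-1$.

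Call a schedule *designated* if it is some $\alpha^W$, or if it lies in $\Sigma(\{\omega\})$ for some $\omega\in E$. Let $\mathcal F$ consist of the words with entries at least $N$ that occur in the pair sums of no designated schedule. Take $\mathcal U$ from Proposition 1.

Suppose $\Omega$ hits the pattern. Then $\Sigma(\Omega)$ contains a designated schedule, and it contains only designated schedules if $\Omega=\{\omega\}\subset E$. Proposition 1(a) gives $\|u_p-\tilde u\|\ge1\ge d_{\mathcal U}/3$. If $x\to\tilde x$, integrating the plant equation over each sampling interval would give $B(u_p-\tilde u)\to0$. This contradicts $\|H(u_p-\tilde u)\|\ge\|He_1\|>0$.

Suppose $\Omega$ does not hit the pattern. Some closed $\varrho$-neighborhood of $\Omega$ misses $E$, and only finitely many $W\in\mathcal R$ have an endpoint in it. Choose an integer $q>1/\varrho$ that exceeds $l_W$ for each of these. We claim that the first $3q$ pair sums of any $\alpha\in\Sigma(\Omega)$ form a word of $\mathcal F$. Proposition 1(b) then completes the proof.

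Assume instead that this word occurs in the pair sums of a designated schedule. By (3), any $l$ consecutive entries of the word have their sum in
$$
[\,2l\min\Omega-1,\ \ 2l\max\Omega+1\,]. \tag{14}
$$
If $q$ consecutive entries arise from gaps all equal to $\omega$, their sum is within $1$ of $2q\omega$. Then $\omega$ is within $1/q<\varrho$ of $\Omega$. This excludes the schedules coming from $E$, so the designated schedule is some $\alpha^W$.

It also shows that no run of $\alpha^W$ supplies $q$ entries of the word. Otherwise $W$ would have an endpoint in the neighborhood and $l_W\ge q$. The word therefore meets at least four runs, so it contains a complete long run and a complete short run. Applying (14) to these gives $\omega_2\le\max\Omega$ and $\omega_1\ge\min\Omega$. Thus $W\subset\Omega$, a contradiction. ∎

**Corollary 1 (Polytopes).** In the setting of Theorem 2, let $\mathcal R$ be a finite family of windows in $[N_0,\bar\omega]$ with rational endpoints, where $\bar\omega<\infty$. There is a polytope $\mathcal U$ for which a window in $[N_0,\bar\omega]$ is $(d_{\mathcal U}/3)$-failing if it contains a member of $\mathcal R$, and convergent otherwise.

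*Proof.* Apply the preceding proof with $E=\emptyset$. Any $q$ exceeding every $l_W$ works for all windows that contain no member of $\mathcal R$. Let $\Sigma$ be the closure of the union of $\Sigma(\Omega)$ over these windows $\Omega\subset[N_0,\bar\omega]$. Then Proposition 1(b) applies to $\Sigma$, so (13) holds at one index $p_0$, with a uniform margin by compactness.

For each $W$, one period of $\alpha^W$ acts on $\zeta$ by an increasing map. So the values $\zeta_i$ of a failing solution, taken once per period, are monotone and converge. Their limit gives a periodic solution whose inputs have $|v|=1$. It has finitely many distinct iterates.

Let $\mathcal U$ be the convex hull of all these iterates, the point $\tilde u$, and a fine finite net of $\mathcal U_\psi$. The periodic solutions persist, because a projection is unchanged on passing to a convex subset that contains it. As the net is refined, $\Pi_{\mathcal U}\to\Pi_{\mathcal U_\psi}$ uniformly on bounded sets, so (13) still holds at $p_0$. Now (5) and Lemma 2(d) give (4). ∎

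**Remark 2.** The jump map of [1] samples the outgoing input, and (2) follows that definition. If the incoming input is sampled instead, each half-cycle lasts one interval. The same proofs then apply with the entries $\alpha_p$ in place of pair sums, and the parity argument in Proposition 1(b) is not needed.

## VII. Examples

Consider
$$
\dot x=-x+u\in\mathbb R^3,\qquad \Psi=(1,0,0),\qquad Q_u=I,\qquad Q_y=2,\qquad \gamma=\tfrac15.
$$
Assumptions 1 and 2 hold with $k=2$. By changing only $\mathcal U$, Theorem 2 produces each of the following behaviors for windows in $[N_0,\infty)$.

*Rational ratios can be misleading.* Cover the rationals by an open set of arbitrarily small measure, and let $E$ be its complement in $[1,\infty)$. The loop converges exponentially at every rational clock ratio. At every ratio outside the cover, it oscillates forever from an open set of initial inputs. No analysis restricted to periodic, commensurate clocks can detect this.

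*Faster computation need not preserve convergence.* Let $E=\bigcup_{i\ge1}[2i,2i+1]$. As the processor speeds up, the loop alternates infinitely often between convergence and failure.

*Periodic sampling gives no uniform jitter margin.* Let $E=\emptyset$, fix any integer $q\ge1$, and let $\mathcal R$ consist of the windows $[i/q,(i+1)/q]$ with $i\ge q$. Every clock ratio is convergent, yet the loop can fail whenever $\tau_{c,\max}-\tau_{c,\min}\ge2\tau_{g,comp}/q$.

These failures are comparable in size to the ball in [1, Theorem 1]. For this plant, with $\ell$ the guaranteed number of gradient steps per sample, its radius is
$$d_{\mathcal U}\big(2-e^{-\tau_{c,\min}}+0.96^{\ell/2}\big)<9.$$
A failing input holds $v=\pm1$ for at least $2\tau_{c,\min}$ at a time, so $\limsup\|x-\tilde x\|\ge1-2e^{-2\tau_{c,\min}}$. For $\tau_{c,\min}\ge1$, the radius therefore cannot be divided by $13$. This is so however large $\ell$ is, and even for loops that converge exponentially at all rational ratios above $N_0$.

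## VIII. Conclusion

The failing timer windows of hybrid feedback optimization always form a pattern. Under Assumption 2, every pattern occurs at large clock ratios, at every admissible stepsize. In that regime, any stronger statement about which windows fail must use the shape of the constraint set. Our sets are designed for the purpose, we have not optimized $N_0$, and we do not claim that the oscillations survive model errors. It remains open which patterns occur for box constraints or for plants with $\ker H=\{0\}$.
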